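# COUNTING ONE META-PATH CAN TAKE UNBOUNDED DEPTH IN EQUIVARIANT HETEROGENEOUS GRAPH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant networks for heterogeneous graphs are meant to replace hand-designed meta-paths. When such a network is able to count a given meta-path, how many layers does it need? For the homogeneous architectures whose counting power is known, the answer depends only on the pattern being counted. We show that this fails once hidden tensors are typed and masked. A fixed architecture of order three determines the number of instances of a closed meta-path of length five, yet no fixed depth determines that number, even up to a constant factor and with unlimited width. Five is the least length at which this can happen. The same mechanism shows that, for every $k\ge2$, homomorphism counts from hypergraphs of generalized hypertree width at most $k$ determine the count of a hypergraph of larger width.

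## 1 INTRODUCTION

Useful statistics of multi-typed data often count short cycles through several node types. In a bibliographic network, we might count how often an AUTHOR associated with a VENUE wrote a PUBLICATION on a TOPIC that has a SESSION at that same VENUE.

*Equivariant Heterogeneous Graph Networks* (Anonymous), henceforth EHGN, builds networks from pooling and broadcasting maps between edge types. Its Section 6 extends these maps to tensors with any number of typed indices, and its Section 3.4.2 restricts tensors to sparsity masks. Combining the two lets a designer add a few selected higher-order tensors and omit the rest.

In this paper, we ask whether such a network can count a meta-path at a depth that depends only on the meta-path, whenever it can count it at all. One expects so. The usual way to count a pattern is to sum out its nodes one at a time, which takes a number of steps independent of the input graph.

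The answer is no. A heterogeneous network can be forced to multiply by an adjacency matrix too early, and can later undo that multiplication by evaluating a pseudo-inverse as a polynomial. We prove that no network of fixed depth can replace this computation. We then identify the shortest meta-paths for which this occurs, and finally apply the counting mechanism to hypergraphs.

## 2 RELATED WORK

### 2.1 HETEROGENEOUS GRAPH NETWORKS

Meta-paths are a standard tool for heterogeneous data (Sun & Han, 2012), and MAGNN (Fu et al., 2020) keeps features on their instances. The layers of EHGN are typed versions of those of Maron et al. (2018). EHGN characterizes the linear maps but does not study counting, and its experiments use only pairwise edge types. The higher-order masks below are our choice. Each is either a meta-path instance or an edge together with one free node, as in subgraph GNNs.

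### 2.2 EQUIVARIANT LEARNING AND HOMOMORPHISM COUNTS

The $k$-dimensional Weisfeiler–Leman test is equivalent to counting homomorphisms from graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018). Neuen (2023) proved that it determines no other homomorphism count. In the terminology of Roberson (2022), the class is *homomorphism-distinguishing closed*. Zhang et al. (2024) give similar exact descriptions for subgraph and local GNNs. In these results every countable pattern has a decomposition, and is therefore counted at a fixed depth.

Zhou & Zhang (2024) relate a wider family of tests to cops-and-robber games. Aivasiliotis et al. (2026) give a refinement algorithm equivalent to counting homomorphisms from structures of bounded generalized hypertree width.

It is known that *distinguishing* graphs can take many rounds (Fürer, 2001), and that separation power eventually stabilizes at each fixed input size (Pacini et al., 2025). In Fürer's examples, the patterns that witness the difference grow with the graphs. To our knowledge, ours is the first architecture shown to need unbounded depth for one fixed pattern that it can count.

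Several of our tools are borrowed. Recovering a short path from longer ones by spectral interpolation goes back at least to Lovász & Szegedy (2009). We also use the method of types (Csiszár, 1998), the twisting construction of Cai et al. (1992), and padding in the style of Adler (2004).

## 3 OUR MODEL

### 3.1 NOTATION

A *schema* lists finitely many node types and edge types, where each edge type has a tuple of node types. A *graph* has a finite set of nodes of each type and a 0/1 adjacency tensor for each edge type. A *pattern* is a graph over the same schema. A homomorphism preserves node types and maps edges to edges of the same type. We write $\operatorname{Hom}(F,G)$ for the set of homomorphisms and $\hom(F,G)$ for its size. A *closed meta-path* is a pattern that is a cycle of at least three binary edges. Its node types may repeat.

### 3.2 MASKED EQUIVARIANT LAYERS

A *mask* is a pattern $Q$. A tensor with mask $Q$ has one index for each node of $Q$, and stores one entry for each $h\in\operatorname{Hom}(Q,G)$. An edgeless mask gives a dense tensor. An *architecture* $\mathbb S$ is a finite set of masks. It always includes the *basic masks*: the empty pattern, a single node of each type, and a single edge of each type on distinct nodes.

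For masks $Q,Q'$ and a set $\pi$ of equalities between their indices of equal type, define

$$(\Lambda_\pi X)(h')=\sum_{\substack{h\in\operatorname{Hom}(Q,G)\\ (h,h')\text{ satisfies }\pi}}X(h),\qquad h'\in\operatorname{Hom}(Q',G).\tag{1}$$

These are the maps of EHGN's Theorem 6.1, restricted to the masks.

A *feature* of depth $0$ is a constant on a mask. In particular, the adjacency tensors have depth $0$. A feature of depth $L+1$ has the form $\phi(\Lambda_{\pi_1}X_1,\dots,\Lambda_{\pi_f}X_f)$, where the $X_i$ have depth $L$ and $\phi:\mathbb R^f\to\mathbb R$ is an arbitrary function applied entrywise. An *output* is a feature on the empty mask. Allowing arbitrary $\phi$ strengthens our lower bound. On any finite set of graphs, $\phi$ can be replaced by a ReLU network with one hidden layer.

We say that $\mathbb S$ *counts* $F$ if any two graphs that agree on all outputs have the same value of $\hom(F,\cdot)$. It counts $F$ *at depth $L$* if agreement on all outputs of depth $L$ suffices.

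### 3.3 COUNTING BY DECOMPOSITION

A set of nodes of $F$ is *covered* if it lies in the image of a homomorphism from a mask to $F$. A tree decomposition of $F$ is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. We call $F$ *decomposable* if it has a tree decomposition with covered bags. This is a form of tree projection (Goodman & Shmueli, 1984). The usual dynamic program adapts to masks.

**Proposition 3.1.** *If $F$ is decomposable, then $\hom(F,\cdot)$ is an output. In particular, $F$ is counted at a fixed depth.*

*Proof.* Let $B$ be a set of typed variables. Call a function $f$ of assignments $x:B\to V(G)$ *available* if $h\mapsto f(h\circ\iota)$ is a feature for every mask $Q$ and every type-preserving $\iota:B\to V(Q)$. Entrywise functions of available functions are available.

By Eq. (1), $x\mapsto\sum_{h\circ\iota=x}X(h)$ is available for every feature $X$. Hence edge indicators are available, and so is $c(x)=\#\{(Q,\iota,h):h\circ\iota=x\}$. For available $f$ and an assignment $x'$ of $B'\subseteq B$,

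$$\sum_{x|_{B'}=x',\ c(x)>0}f(x)=\sum_{Q,\iota}\ \sum_{(h\circ\iota)|_{B'}=x'}\frac{f(h\circ\iota)}{c(h\circ\iota)},$$

so this sum is available too.

Now multiply the edge indicators of $F$ and sum out variables from the leaves of the decomposition to its root. The restriction $c>0$ discards no homomorphism, because homomorphisms map covered sets to covered sets. □

## 4 TASKS AND ARCHITECTURES

### 4.1 COUNTING A META-PATH OF LENGTH FIVE

**Example 1.** *Take the node types VENUE, AUTHOR, PUBLICATION, TOPIC and SESSION, written $v,a,p,t,s$, with edge types*

$$v\overset{E}{\longrightarrow}a\overset{X_1}{\longrightarrow}p\overset{X_2}{\longrightarrow}t\overset{X_3}{\longrightarrow}s\overset{X_4}{\longrightarrow}v .$$

*Let $F_0$ be this pentagon. Then $\hom(F_0,G)=\operatorname{tr}M$, where $M=EX_1X_2X_3X_4$. The architecture $\mathbb S_0$ adds five masks to the basic ones:*

| Mask | Pattern |
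|---|---|
| $Q_1$ | the path $v-a-p$ |
| $Q_2$ | an edge $p-t$ and a free node $v$ |
| $Q_3$ | an edge $v-a$ and a free node $t$ |
| $Q_4$ | an edge $t-s$ and a free node $a$ |
| $Q_5$ | the path $s-v-a$ |

The pentagon is not decomposable. Turning the bags of a tree decomposition into cliques gives a chordal graph, each of whose cliques lies in a bag. So all triangles of some triangulation of the pentagon would be covered. But the only covered triangle on $pt$ is $\{v,p,t\}$, the only one on $ts$ is $\{a,t,s\}$, and the chords $vt$ and $as$ cross.

**Theorem 4.1.** *The architecture $\mathbb S_0$ counts $F_0$, but at no fixed depth. More precisely:*

1. *Two graphs with at most $n$ venues each that agree on all outputs of depth $4n+1$ have the same count of $F_0$.*
2. *For every $L\ge1$, there are two graphs with at most $2^{2^{O(L)}}$ venues that agree on all outputs of depth $L$ and have different counts.*
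3. *For every $L$ and $R$, there are two graphs that agree on all outputs of depth $L$ and whose counts are positive with ratio greater than $R$.*

*Proof.* We prove part 1 here, and parts 2 and 3 in Appendix A.

Pooling and broadcasting along $Q_1\to Q_2\to Q_3$ places $U=EX_1X_2$ on the indices $(v,t)$ of $Q_3$. Likewise, $Q_5\to Q_4\to Q_3$ places $U'=X_3X_4E$ on the indices $(t,a)$. Within $Q_3$, pooling over $v$ and then over $a$ replaces $U$ by $EE^\top U$ in two layers. An entrywise product followed by a global sum therefore gives, for $j\ge1$,

$$m_j=\operatorname{tr}\big((EE^\top)^{j-1}UU'E^\top\big)=\operatorname{tr}\big((EE^\top)^jM\big)$$

as an output of depth $2j+1$.

The desired count is $m_0=\operatorname{tr}M$. Let $\Pi_\lambda$ be the spectral projections of $EE^\top$. Since $\Pi_0E=0$, we have $\Pi_0M=0$, and so

$$m_j=\sum_{\lambda>0}\lambda^j\operatorname{tr}(\Pi_\lambda M)\qquad\text{for all }j\ge0.\tag{2}$$

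For two graphs, the difference of these sequences is $\sum_\lambda c_\lambda\lambda^j$ over at most $2n$ distinct positive numbers $\lambda$. If it vanishes for $j=1,\dots,2n$, then every $c_\lambda$ is zero by the Vandermonde determinant. Hence it vanishes at $j=0$. □

The idea of the lower bound is to let $E$ consist of long cycles and to let each topic store a random sign pattern on them. We make the correlation between author signs and venue signs proportional to the pseudo-inverse of $E$. The count of $F_0$ then measures the rank of $E$, which differs between one long cycle and two short ones. The main work is to choose the higher correlations so that no nonlinear feature reveals the cycle length.

Node and edge features can be summed in one more layer. Thus no fixed depth computes the number of instances of $F_0$ through each author, or through each VENUE–AUTHOR edge.

### 4.2 OTHER LENGTHS

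**Theorem 4.2.** *In every schema and architecture, a closed meta-path of length three or four that is counted is counted at a fixed depth. For every length at least five, there are a schema, an architecture and a closed meta-path of that length for which this fails.*

*Proof.* See Appendix B. □

## 5 HETEROGENEOUS HYPERGRAPHS

The number $m_j$ is itself the count of a closed meta-path,

$$F_j:\quad v-a-p-t-s-v'-a_1-v_1-\cdots-a_j-v_j,\qquad v_j=v.$$

For $j\ge1$, this cycle is triangulated by $\{v,a,p\}$, $\{v,p,t\}$, $\{t,s,a_1\}$, $\{s,v',a_1\}$ and the fan from $t$ to the path $a_1,\dots,v_j$. Each triangle consists of an edge and a *partner* node, with types

$$(va;\,t),\quad(ap;\,v),\quad(pt;\,v),\quad(ts;\,a),\quad(sv;\,a).\tag{3}$$

Consequently, the architecture with *dense* tensors on these five triples of types also counts $F_0$, by Proposition 3.1 and Eq. (2). The pentagon is still not decomposable there.

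This transfers to a standard hierarchy. A pattern has *generalized hypertree width* at most $k$ if it has a tree decomposition in which each bag lies in a union of at most $k$ hyperedges.

**Theorem 5.1.** *For every $k\ge2$, there is a pattern of generalized hypertree width greater than $k$ whose homomorphism count is determined by the counts of connected patterns of width at most $k$.*

*Proof.* Let $K=\{1,\dots,k\}^5$, with coordinates indexed by the five edge types $e$, and define the slices $K_{e,i}=\{x\in K:x_e=i\}$. From each $F_j$, $j\ge0$, build a pattern $F_j^+$ as follows.

- Add the nodes of $K$, each with its own type, and join each of them to every other node by a binary edge.
- Replace every original edge $xy$ of type $e$ by the hyperedge $K_{e,1}\cup\{x,y\}$.
- For each $e$ and each node $z$ of the partner type of $e$ in (3), add the hyperedge $K_{e,2}\cup\{z\}$.
- Add the hyperedges $K_{e,i}$ for $i\ge3$.

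Use one edge type for each set of node types that occurs.

For $j\ge1$, adding $K$ to every triangle above gives a decomposition of $F_j^+$ of width at most $k$.

For $F_0^+$, the chordal-graph argument of Section 4.1 gives a triangulation of the pentagon such that each triangle lies in a bag together with $K$. A hyperedge contains at most $k^4$ of the $k^5$ nodes of $K$, with equality only if it contains a slice. So $k$ hyperedges covering $K$ must use $k$ disjoint slices. Slices for different coordinates intersect, so all of them belong to one $e$. The triangle is therefore one of those in (3). These do not triangulate the pentagon, so $F_0^+$ has width greater than $k$.

Finally, let $G$ be a graph over the new schema. Each assignment $\gamma$ of $K$ that respects the edges inside $K$ defines a graph $G_\gamma$ over the pentagon schema. Its nodes and edges are those that satisfy the required relations with $\gamma$. Since $F_j$ is connected,

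$$\hom(F_j^+,G)=\hom\Big(F_j,\bigsqcup_\gamma G_\gamma\Big).$$

By Eq. (2), these values for $j\ge1$ determine the value for $j=0$. □

The proof applies equally to relational structures without node types, by giving $G_\gamma$ a separate copy of the eligible nodes for each of the five types. Aivasiliotis et al. (2026, Theorem 1.2) show that their algorithm $k$-RCR distinguishes two structures exactly when some connected structure of width at most $k$ has different counts in them. Hence $k$-RCR counts a pattern of width greater than $k$, and Neuen's theorem does not extend to generalized hypertree width.

## 6 CONCLUSIONS

Typed equivariant networks can count patterns that they cannot decompose. With masks, the depth this takes can grow with the data, already for a meta-path of length five.

Two questions remain open. Our bounds on the depth, $\Omega(\log\log n)$ and $O(n)$ in the number of venues, are far apart. Also, the lower bound uses the masks. We do not know whether unbounded depth is needed for the dense architecture of Section 5 or for $k$-RCR.

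## REFERENCES

Isolde Adler. Marshals, monotone marshals, and hypertree-width. *Journal of Graph Theory*, 47(4), 2004.

Panagiotis Aivasiliotis, Hubie Chen, Andreas Göbel, Matthias Lanzinger, Marc Roth, and Markus Schneider. Homomorphism indistinguishability beyond graphs: Relational Weisfeiler–Leman and hypertree width. *arXiv:2607.07934*, 2026.

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

Imre Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44(6), 1998.

Holger Dell, Martin Grohe, and Gaurav Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4), 2010.

Xinyu Fu, Jiani Zhang, Ziqiao Meng, and Irwin King. MAGNN: Metapath aggregated graph neural network for heterogeneous graph embedding. In *The Web Conference*, 2020.

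Martin Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. In *ICALP*, 2001.

Nathan Goodman and Oded Shmueli. The tree projection theorem and relational query processing. *Journal of Computer and System Sciences*, 28(1), 1984.

László Lovász and Balázs Szegedy. Contractors and connectors of graph algebras. *Journal of Graph Theory*, 60(1), 2009.

Haggai Maron, Heli Ben-Hamu, Nadav Shamir, and Yaron Lipman. Invariant and equivariant graph networks. *arXiv:1812.09902*, 2018.

Daniel Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. *arXiv:2304.07011*, 2023.

Marco Pacini, Xiaowen Dong, Bruno Lepri, and Gabriele Santin. Separation power of equivariant neural networks. In *ICLR*, 2025.

David E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. *arXiv:2206.10321*, 2022.

Yizhou Sun and Jiawei Han. *Mining Heterogeneous Information Networks: Principles and Methodologies*. Morgan & Claypool, 2012.

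Bohang Zhang, Jingchu Gai, Yiheng Du, Qiwei Ye, Di He, and Liwei Wang. Beyond Weisfeiler–Lehman: A quantitative framework for GNN expressiveness. *arXiv:2401.08514*, 2024.

Junru Zhou and Muhan Zhang. Fine-grained expressive power of Weisfeiler–Leman: A homomorphism counting perspective. *arXiv:2410.03517*, 2024.

## A PROOF OF THEOREM 4.1

Fix $L\ge1$, and set $b=4\cdot3^L$ and $\varepsilon=2^{-4b}$.

### A.1 A DISTRIBUTION THAT HIDES THE LENGTH OF A CYCLE

Let $\ell\in\{b,2b\}$. We call the elements of the cycle $\mathbb Z/2\ell$ *sites*, and define three objects on it.

- **Signs.** Set $\kappa(i)=1$ for $i\equiv0,1\pmod4$, and $\kappa(i)=-1$ otherwise. Thus $\kappa(i+2)=-\kappa(i)$.
- **A sawtooth.** Set $w(d)=1-d/\ell$ for odd $d$ with $0<d<2\ell$, and extend it periodically. Then $w(d)=\operatorname{sgn}d-d/\ell$ for odd $|d|<2\ell$.
- **Anchors.** For a nonempty set $I$ of sites, let $\alpha_I$ be uniform among the points of $I$ whose cyclic distance to the rest of $I$ is largest. A singleton is its own anchor. Different anchors are drawn independently.

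For a set $I$, write $\kappa(I)$ and $\omega(I)$ for products over $I$. For $\omega\in\{\pm1\}^{2\ell}$, define

$$\mu_\ell(\omega)=2^{-2\ell}\Big(1+\varepsilon\sum_{I,J}\kappa(I)\kappa(J)\,\mathbb E[w(\alpha_J-\alpha_I)]\,\omega(I)\omega(J)\Big).\tag{4}$$

Here $I$ ranges over odd-size sets of even sites, and $J$ over odd-size sets of odd sites. There are fewer than $2^{4b}$ terms, each of absolute value at most one and of mean zero under the uniform distribution. So $\mu_\ell$ is a probability distribution with rational values. Its moments are the coefficients displayed in Eq. (4).

Put $u(i)=\omega(i-1)+\omega(i+1)$. The *window* $\sigma_r(\omega,i)$ is the sequence $(u(i+k))_{|k|<r}$, taken up to reversal.

**Lemma A.1.** *The distribution $\mu_\ell$ is invariant under reflection about every site. Each $\omega(i)$ has mean zero, and adjacent sites have correlation $\varepsilon(1-1/\ell)$. Moreover, let $1\le r\le\ell/4$ and $g=f(\sigma_r(\omega,i))$.*

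*(a) $\mathbb E g$ depends only on $f$ and the parity of $i$.*

*(b) Let $j$ have the opposite parity to $i$. If $\operatorname{dist}(i,j)>3r$, then $\mathbb E[\omega(j)g]=0$. Otherwise it depends only on $f$, the parity of $i$ and the distance.*

*In particular, the values in (a) and (b) do not depend on $\ell$.*

*Proof.* Reflection about $i$ preserves $\kappa$ on sites with the parity of $i$ and negates it on the others. In Eq. (4), it therefore negates both $\kappa(I)\kappa(J)$ and $\mathbb E[w(\alpha_J-\alpha_I)]$. This proves invariance. The first two moments can be read from Eq. (4).

By invariance, we may assume $i\in\{0,1\}$. Expand

$$g=\sum_{I,J}\hat g(I,J)\,\omega(I)\omega(J),\qquad I,J\subseteq[i-r,i+r],$$

where the sites of $I$ now have the parity of $i$ and those of $J$ have the other parity. For $i=1$ this exchanges the roles of the two sets in Eq. (4), which only changes a global sign, written $\pm$ below. Put $\gamma(I,J)=\hat g(I,J)\kappa(I)\kappa(J)$. These numbers do not depend on $\ell$.

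On the sites of one parity, both $\kappa$ and $-\kappa$ have all consecutive sums equal to zero. So $g$ takes the same value on these two sign patterns, whatever the signs on the other sites. Comparing coefficients gives

$$\sum_{|I|\text{ odd}}\gamma(I,J)=0\ \text{ for each }J,\qquad\sum_{|J|\text{ odd}}\gamma(I,J)=0\ \text{ for each }I.\tag{5}$$

Reflection about $i$ preserves $g$, and hence preserves $\gamma(I,J)$ when $|J|$ is even. It negates $\mathbb E[\alpha_I-i]$. Therefore

$$\sum_{|I|\text{ odd},\ |J|\text{ even}}\gamma(I,J)\,\mathbb E[\alpha_I-i]=0.\tag{6}$$

For (a), we have

$$\mathbb Eg=\hat g(\emptyset,\emptyset)\pm\varepsilon\sum_{|I|,|J|\text{ odd}}\gamma(I,J)\,\mathbb E\Big[\operatorname{sgn}(\alpha_J-\alpha_I)-\frac{\alpha_J-\alpha_I}{\ell}\Big].$$

The terms divided by $\ell$ vanish by Eq. (5), and the rest does not depend on $\ell$.

For (b), we have

$$\mathbb E[\omega(j)g]=\hat g(\emptyset,\{j\})\pm\varepsilon\kappa(j)\sum_{|I|\text{ odd},\ |J|\text{ even}}\gamma(I,J)\,\mathbb E\big[w(\alpha_{J\triangle\{j\}}-\alpha_I)\big].$$

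Suppose first that $|j-i|\le3r$. All sites involved lie in an interval of length at most $4r\le\ell$, so the anchors do not depend on $\ell$. The part of $w$ that involves $\ell$ is

$$-\frac{\alpha_{J\triangle\{j\}}-i}{\ell}+\frac{\alpha_I-i}{\ell}.$$

The first term contributes zero by Eq. (5), and the second by Eq. (6). By reflection, the two sites at a given distance from $i$ give the same value.

Suppose instead that $i+3r<j<i+2\ell-3r$. Then $\hat g(\emptyset,\{j\})=0$. Since $|J|$ is even, each point of $J$ has another point of $J$ within distance $2r$, whereas $j$ is farther than $2r$ from all of them. Thus $\alpha_{J\cup\{j\}}=j$, including when $J$ is empty. Now

$$w(j-\alpha_I)=1-\frac{j-i}{\ell}+\frac{\alpha_I-i}{\ell},$$

and the whole sum vanishes by Eqs. (5) and (6). □

### A.2 THE TWO GRAPHS

Let $Z$ be one of the following:

- one cycle of length $4b$, with distribution $\mu_{2b}$;
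- two cycles of length $2b$, with distribution $\mu_b\otimes\mu_b$.

In both cases $Z$ has $2b$ even sites, $2b$ odd sites and $4b$ edges. Sites on different cycles are at infinite distance, and Lemma A.1(b) holds for them by independence.

Let $N$ be the least common denominator of the two distributions. In each case, let $\Omega$ be a list of $N$ sign patterns whose empirical distribution is the given one. Repeated entries are regarded as distinct. At each site, exactly $N/2$ entries have sign $+1$. Set $m=2bN$ and $[m]=\{1,\dots,m\}$.

The nodes of the graph $G(Z)$ are as follows.

- **Venues** are pairs $(c,i)$ with $c\in[m]$ and $i$ an even site.
- **Authors** are pairs $(c,j)$ with $c\in[m]$ and $j$ an odd site.
- **Topics** are maps $t:[m]\to\Omega$ that take each entry exactly $2b$ times.
- **Publications** are maps $p:[m]\to Z_{\rm odd}\times\{\pm1\}$ that take each value exactly $N/2$ times.
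- **Sessions** are defined like publications, using $Z_{\rm even}$.

Its edges are as follows.

- Venue $(c,i)$ is joined to author $(c,j)$ when $i$ and $j$ are adjacent.
- Author $(c,j)$ is joined to $p$ when $p(c)=(j,+1)$.
- Write $p(c)=(j_c,\eta_c)$. Then $p$ is joined to $t$ when $\eta_c=t(c)(j_c)$ for all $c$, and $c\mapsto(t(c),j_c)$ is a bijection from $[m]$ onto $\Omega\times Z_{\rm odd}$.
- Sessions are joined to venues and to topics by the last two rules, using even sites.

A publication adjacent to $t$ is specified by choosing, for each entry $\omega$, a bijection from $t^{-1}(\omega)$ to $Z_{\rm odd}$. A topic adjacent to $p$ is specified by choosing, for each $(j,\eta)$, a bijection from $p^{-1}(j,\eta)$ to the entries with $\omega(j)=\eta$. This gives two facts, which also hold for sessions.

**(F1)** A topic $t$ has $\Delta=((2b)!)^N$ adjacent publications. For a uniformly chosen one, $p(c)=(j,t(c)(j))$ with $j$ uniform.

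**(F2)** A publication $p$ has $\Delta'=((N/2)!)^{4b}$ adjacent topics. If $p(c)=(j,\eta)$, then for a uniformly chosen one, $t(c)$ is distributed as $\omega$ conditioned on $\omega(j)=\eta$.

Each publication has $m/2$ authors, and each author is joined to a fraction $1/(4b)$ of the publications. Thus all five relations are biregular, and all node counts and degrees are the same for both choices of $Z$.

Let $n_T$ be the number of topics. Summing over topics and VENUE–AUTHOR edges, and using (F1) and Lemma A.1, gives

$$\hom(F_0,G(Z))=n_T\cdot4bm\cdot\Big(\frac{\Delta}{2b}\Big)^2\cdot\frac{1+\varepsilon(1-1/\ell)}{4}.\tag{7}$$

The last factor is the probability that two adjacent sites both have sign $+1$. The counts for $\ell=2b$ and $\ell=b$ are positive and different.

The probabilities in Eq. (4) have a common denominator dividing $2^{2\ell+4b}\,\ell\,(\ell!)^2$. So $N=2^{O(b\log b)}$, and the number of venues is $4b^2N=2^{2^{O(L)}}$.

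### A.3 FEATURES OF DEPTH $L$ AGREE

For a venue or author $z=(c,i)$, put $\sigma_r(t,z)=\sigma_r(t(c),i)$. For $v=(c,i)$ and $p(c)=(j,\eta)$, put

$$\delta_r(p,v)=\begin{cases}(\operatorname{dist}(i,j),\eta)&\text{if }\operatorname{dist}(i,j)\le r,\\ \infty&\text{otherwise.}\end{cases}$$

Define $\delta_r(s,a)$ in the same way. Call a feature *$r$-local* if it is given, in both graphs, by one and the same function of the following data:

| Mask | Data |
|---|---|
| $Q_2$ | $\sigma_r(t,v)$ and $\delta_r(p,v)$ |
| $Q_3$ | $\sigma_r(t,v)$ and $\sigma_r(t,a)$ |
| $Q_4$ | $\sigma_r(t,a)$ and $\delta_r(s,a)$ |
| all others | none, so the feature is constant |

**Lemma A.2.** *If $1\le r\le3^{L-1}$ and $X$ is $r$-local, then every $\Lambda_\pi X$ is $3r$-local.*

*Proof.* No mask repeats a node type. So $\Lambda_\pi$ is either the identity, or it pools onto at most two types and then broadcasts. Whenever a mask contains two types that are adjacent in the pentagon, it contains the edge between them. The other pairs of types that occur are $\{t,v\}$, $\{t,a\}$, $\{p,v\}$ and $\{s,a\}$.

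We show that pooling gives the following, with the same function or constant in both graphs:

- a function of $\sigma_{r+1}$ on $\{t,v\}$ and $\{t,a\}$;
- a function of $\delta_{3r}$ on $\{p,v\}$ and $\{s,a\}$;
- a constant on edges, on single types and on the empty set.

Broadcasting any of these gives a $3r$-local feature. For $Q_1$ and $Q_5$, this holds because $\delta_{3r}=(1,+1)$ on every instance of the path.

Basic masks are handled by biregularity. The arguments for $Q_4$ and $Q_5$ are those for $Q_2$ and $Q_1$ with the parities exchanged.

*Pooling from $Q_1$.* Summing a constant over $v$ or over $p$ gives a constant. Summing it over $a$ gives a multiple of the indicator of $\delta_r(p,v)=(1,+1)$.

*Pooling from $Q_2$.* Let $X=f(\sigma_r(t,v),\delta_r(p,v))$, $v=(c,i)$ and $\omega=t(c)$.

1. **Over $p$.** By (F1), the result is $\Delta/(2b)$ times a sum over odd sites $j$. Each site farther than $r$ from $i$ contributes $f(\sigma_r,\infty)$. The two sites at odd distance $d\le r$ together contribute
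$$f\big(\sigma_r,(d,\omega(i-d))\big)+f\big(\sigma_r,(d,\omega(i+d))\big).$$
This depends only on $\sigma_r$ and on
$$\omega(i-d)+\omega(i+d)=u(i-d+1)-u(i-d+3)+\cdots+u(i+d-1).$$
The right side is invariant under reversal, so it is determined by $\sigma_r$. The result is a function of $\sigma_r(t,v)$.

2. **Over $t$.** Let $p(c)=(j,\eta)$ and $g=f(\sigma_r(\omega,i),\delta_r(p,v))$. By (F2), the result is
$$\Delta'\,\mathbb E[g\mid\omega(j)=\eta]=\Delta'\big(\mathbb Eg+\eta\,\mathbb E[\omega(j)g]\big).$$
By Lemma A.1, this is the same function of $\delta_{3r}(p,v)$ in both graphs.

3. **Over $v$.** For a fixed edge $pt$, the pair $(t(c),j_c)$ runs once through $\Omega\times Z_{\rm odd}$. The result is therefore a sum over all $\omega\in\Omega$, even $i$ and odd $j$. The sum over $j$ is a function of $\sigma_r(\omega,i)$, as in step 1. The total is constant by Lemma A.1(a).

*Pooling from $Q_3$.* Summing over the two neighbours $a$ of $v$ gives a function $g$ of $\sigma_{r+1}(t,v)$. Summing over $v$ is analogous. By reflection invariance, the sum over $t$ is the same for both neighbours of $v$. It therefore equals $\tfrac12n_T\,\mathbb Eg$, which is constant by Lemma A.1(a).

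*Pooling onto one type or none.* We can first pool onto an edge, or onto $\{t,v\}$ or $\{t,a\}$. From an edge, biregularity gives a constant. A function of $\sigma_{r+1}(t,z)$, summed over $t$ or over $z$, gives a fixed multiple of its expectation. Indeed, $t(c)$ is uniform on $\Omega$ when either $t$ or $c$ is uniform. The expectation is the same in both graphs by Lemma A.1(a). □

Constants are $1$-local, and entrywise functions preserve $r$-locality. By induction, features of depth $q\le L$ are $3^q$-local. In particular, the two graphs agree on all outputs of depth $L$. Together with Eq. (7), this proves part 2.

### A.4 AMPLIFYING THE GAP

The only *monomial* of depth $0$ is the constant $1$. A monomial of depth $q+1$ is a finite product of terms $\Lambda_\pi X$, where each $X$ is a monomial of depth $q$. On a finite set of graphs, every entrywise function agrees with a polynomial. By induction, every feature of depth $L$ agrees there with a linear combination of monomials of depth $L$.

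Let $G\times G'$ have as nodes the pairs of nodes of equal type, with edges defined coordinatewise. Then $\operatorname{Hom}(Q,G\times G')=\operatorname{Hom}(Q,G)\times\operatorname{Hom}(Q,G')$, and the equalities in Eq. (1) hold coordinatewise. By induction, every monomial is multiplicative over this product.

Let $G,H$ be the graphs of part 2. For every $k$, the powers $G^k$ and $H^k$ agree on all monomial outputs of depth $L$, and hence on all outputs of depth $L$. The ratio of their counts is the $k$-th power of the ratio for $G$ and $H$. This proves part 3. □

## B PROOF OF THEOREM 4.2

**Lengths three and four.** By Proposition 3.1, it suffices to show that a cycle $F$ of this length is not counted if it is not decomposable.

First, some edge $xy$ of $F$ lies in no covered triple. This is immediate for a triangle. In a four-cycle, each of the two triangulations contains an uncovered triangle, and these two triangles share an edge of $F$. They are the only triples containing that edge.

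Let $G$ be two disjoint copies of $F$, on the nodes $V(F)\times\{\pm1\}$. Obtain $H$ by making the two edges over $xy$ join opposite signs. Every endomorphism of $F$ has exactly two lifts to $G$ and at most two lifts to $H$, and the identity has no lift to $H$. Thus $\hom(F,G)>\hom(F,H)$.

Let $Q$ be a mask and $\varphi\in\operatorname{Hom}(Q,F)$. The image of $\varphi$ either equals $\{x,y\}$ or omits one of $x,y$. In the first case, let $\theta_\varphi$ swap the two nodes over $y$. In the second, let it be the identity. Either way, $\theta_\varphi$ maps the lifts of $\varphi$ in $G$ bijectively to its lifts in $H$.

We prove by induction on depth that every feature satisfies $X_G(h)=X_H(\theta_\varphi h)$ for every lift $h$ of $\varphi$. Only Eq. (1) needs checking. Let $h'$ lift $\varphi'$, and group the summands $h$ by their projection $\varphi$.

If $\theta_\varphi\ne\theta_{\varphi'}$, the images of $\varphi$ and $\varphi'$ share at most one node. So in all cases, either $\theta_\varphi$ or its composition with the global sign flip agrees with $\theta_{\varphi'}$ over all shared nodes. The global flip is an automorphism of $H$ and preserves features. The chosen map therefore matches the summands in $G$ with those in $H$, preserving both their values and the equalities $\pi$. Hence $G$ and $H$ agree on all outputs, and $F$ is not counted.

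**Lengths at least five.** In Example 1, subdivide the edge type $a-p$ with new node types, and lengthen $Q_1$ accordingly. Part 1 of Theorem 4.1 is unchanged, with $X_1$ replaced by a product of matrices.

In the graphs of Appendix A.2, let each new type be a copy of the authors, joined to the preceding copy by a perfect matching, and join the last copy to the publications. All the new indices of $Q_1$ then determine, and are determined by, its author index. The identity and the pooling maps from $Q_1$ thus reduce to those of Lemma A.2, and the new basic masks are handled by biregularity. The two graphs still agree at depth $L$, and their counts are still given by Eq. (7). □
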